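# Coupon Probing with Self-Selected Seeds: A Tight 1/2-Approximation for Offers Fixed in Advance

Claude

*Autonomous unpublished manuscript*

## Abstract

Models of coupon probing assume that a user's answer to a coupon says nothing about how easily her friends influence her. We drop this assumption. Users remain independent, and influence follows the general threshold model with monotone submodular activation functions, but the two traits of one user may be arbitrarily dependent. The expected spread is then not submodular. We prove that it still splits into cross-monotone shares, on every network.

For offers fixed in advance, with limits on probes and a budget on expected payments, this gives a $(1/2-\varepsilon)$-approximation. Beating $1/2$ is NP-hard, so self-selection moves the approximation threshold from $1-1/e$ to exactly $1/2$. A hard budget can be enforced at a constant-factor loss. Fully adaptive policies can gain an unbounded factor over fixed offers. We bound that gain by $O(\log n)$, up to an additive $1/n$, when one threshold governs both traits and the activation functions are of independent or decreasing cascade form.

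## 1 Introduction

A marketer who distributes coupons chooses whom to ask, and the users decide who becomes a seed. Those who take a small discount may well be the ones a friend could have persuaded for free. Those who refuse it may resist word of mouth too.

Tang's stochastic coupon probing model [17] makes this issue visible. Each user draws a uniform threshold and accepts any coupon whose attractiveness reaches it. Threshold models of influence [10] describe a user's response to her friends in the same way. However, [17] scores the accepting users by their prior expected spread, as if all thresholds were redrawn before the cascade. The general marketing strategies of Kempe, Kleinberg and Tardos [10] and the discount models of [18, 21] make the same independence assumption.

This assumption is what makes the objective submodular. Without it, a user who has refused a coupon may ignore one adopting friend and yield to two, so offers become complements. The error can also be large: Section 7 gives a network on which the independent model overestimates a campaign by an unbounded factor. Since slight departures from submodularity can make influence maximization inapproximable [12, 15], it is not clear that any guarantee survives.

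We allow any dependence between a user's two traits. Throughout, different users are independent and activation functions are monotone submodular. Our results are as follows.

1. **Structure (Theorem 1).** The expected spread is a sum of shares, one per user, and no user's share increases when the others receive better offers. This replaces the Mossel–Roch theorem [13], whose conclusion fails here.
2. **Algorithm (Theorem 4).** When offers are fixed in advance and the budget binds in expectation, there is a randomized polynomial-time $(1/2-\varepsilon)$-approximation.
3. **Hardness (Theorem 5).** A ratio of $1/2+\varepsilon$ is NP-hard, both for that problem and for adaptive probing.
4. **Hard budgets (Theorem 7).** The budget can be enforced on every realization while keeping $1/16$ of the spread, and nearly all of it when coupons are small.
5. **Adaptivity (Theorems 8 and 9).** Adaptive policies can beat fixed offers by $\Omega(\log n/(\log\log n)^2)$ in the linear threshold model. With one shared threshold and independent or decreasing cascade functions, they gain at most a factor $O(\log n)$, plus $1/n$.

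We do not obtain a constant ratio against the fully adaptive optimum.

Section 2 discusses earlier work and Section 3 defines the problem. Section 4 develops the algorithm, and Section 5 shows that its ratio is optimal. Sections 6 and 7 contain the extensions, and Section 8 concludes. Table 1 collects the notation.

**Table 1: Symbols.**

| Notation | Meaning |
|---|---|
| $\rho_v,\ \sigma_v$ | reservation coupon and influence threshold of $v$ |
| $p_{v,c}$ | probability that $v$ accepts coupon $c$ |
| $g_v$ | activation function of $v$ |
| $\mathrm{cl}(A)$ | final adopters when the seeds are $A$ |
| $F(x)$ | expected spread of allocation $x$ |
| $b_{v,c}$ | least expected payment to $v$ with top offer $c$ |
| $\varphi_v(x)$ | share of $v$ in $F(x)$ |

## 2 Related Work

The first related topic is influence maximization. Mossel and Roch [13] proved that submodular activation functions give a submodular spread. If coupon answers are independent of thresholds, our allocation problem is therefore monotone submodular maximization under two knapsack constraints, whose approximation threshold is $1-1/e$ [6, 11]. Under the same assumption, Tang [17] gives a constant ratio for adaptive probing. Demaine et al. [4] let an incentive and peer influence act on one threshold. Their incentive stays in force and adds to peer influence, which preserves submodularity. In coupon probing a refused offer lapses, and submodularity is lost.

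The second topic is optimization beyond submodularity. The closest results are the $(1/2-\varepsilon)$-approximations of Désir et al. [5] and Udwani [19] for Markov chain assortment problems. The recursion $a_v=\max\{p_v,\sum_u w_{uv}a_u\}$ behind those problems is a deterministic, linear analogue of our cascade. Udwani also proves a tight oracle bound of $1/2$ for functions with a submodular order. Our cascades are random and nonlinear, our algorithm uses no such order, and our lower bound holds for explicit networks.

Several of our tools come from earlier work. Cross-monotone shares are from cooperative game theory [16], and were used to bound correlation gaps in [1]. Our analysis of the dynamics follows the arguments for valid utility games [20], no-regret play [3] and submodular gradient ascent [9]. Our path formula generalizes the sum over simple paths for the linear threshold model [7, 10]. The rounding uses partial enumeration as in [11], and the reduction starts from Feige's approach to coverage [6]. Mixing two policies in Section 6 follows [17].

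## 3 Preliminaries and Problem Formulation

### 3.1 Two Standard Tools

**Harris's inequality [8].** Let $X$ have independent real coordinates. If $h_1,h_2$ are bounded and non-increasing in every coordinate, then $\mathbb E[h_1(X)h_2(X)]\ge\mathbb E h_1(X)\,\mathbb E h_2(X)$.

**Online gradient ascent [22].** Let $Q$ be compact and convex with diameter at most $D$, and let $\hat h_1,\dots,\hat h_r$ have norm at most $G$. Take $y_1\in Q$, and let $y_{t+1}$ be the Euclidean projection of $y_t+\frac{D}{G\sqrt r}\hat h_t$ onto $Q$. Then $\sum_t\langle\hat h_t,y^*-y_t\rangle\le DG\sqrt r$ for every $y^*\in Q$.

### 3.2 Models

**Users.** There is a set $V$ of $n$ users, a budget $B$, and a finite set $C\subset(0,B]$ of coupon values. User $v$ has a private *type* $(\rho_v,\sigma_v)$. She accepts coupon $c$ exactly when $c\ge\rho_v$, where $\rho_v\in C\cup\{\infty\}$. Her threshold $\sigma_v$ is uniform on $(0,1]$.

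Types of different users are independent, and the joint law of $\rho_v$ and $\sigma_v$ is arbitrary. We are given $p_{v,c}=\Pr[\rho_v\le c]$ and can sample $\sigma_v$ conditional on $\rho_v$. Two special cases will recur:

- In the *independent model*, $\rho_v$ is independent of $\sigma_v$.
- In the *shared-threshold model*, $v$ accepts $c$ exactly when $\sigma_v\le p_{v,c}$.

**Influence.** Each user has a monotone submodular activation function $g_v:2^V\to[0,1]$, given by a value oracle, with $g_v(\emptyset)=0$ and $g_v(S)=g_v(S\setminus\{v\})$. Linear functions give the linear threshold model. The functions $1-\prod_{u\in S}(1-w_{uv})$ give the independent cascade model.

A set $S$ is *closed* if $\sigma_v>g_v(S)$ for all $v\notin S$. The adopters $\mathrm{cl}(A)$ are the smallest closed set containing the seeds $A$. For a fixed set $S$, write $I(S)=\mathbb E|\mathrm{cl}(S)|$.

**Policies.** A policy $\pi$ makes offers one at a time and observes the answers. An accepted coupon is paid, and that user is not probed again. A refused coupon lapses. When probing ends, the cascade runs from the set $A$ of accepting users, and the utility is $f(\pi)=\mathbb E|\mathrm{cl}(A)|$.

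### 3.3 Problem Formulation

The constraints are those of [17]. Each user is probed at most $K\ge1$ times, at most $W\ge1$ users are probed, and payments total at most $B$. Both $K$ and $W$ are part of the input. Let $\mathrm{OPT}_{\rm ad}$ be the largest utility of a policy that always obeys these constraints.

A non-adaptive campaign gives each chosen user a *ladder*: at most $K$ increasing coupons, offered until one is accepted. Only the top coupon affects who becomes a seed. Let $b_{v,c}$ be the least expected payment of a ladder for $v$ that ends at $c$, and let $b_{v,0}=p_{v,0}=0$.

A ladder $c_1<\dots<c_j$ costs $\sum_i c_i(p_{v,c_i}-p_{v,c_{i-1}})$, with $c_0=0$, so dynamic programming finds a cheapest one. Clearly $b_{v,c}\le Bp_{v,c}$. Also $b_{v,c}$ is non-decreasing in $c$, since replacing all coupons of value at least $c$ by the single coupon $c$ never raises a payment.

An *allocation* $x\in(C\cup\{0\})^V$ lists the top coupons, with $0$ meaning no offer. Let $|x|$ be its number of nonzero entries, and put
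$$A(x)=\{v:\rho_v\le x_v\},\qquad F(x)=\mathbb E|\mathrm{cl}(A(x))|,\qquad b(x)=\sum_v b_{v,x_v}.$$

> **Problem P.** Maximize $F(x)$ subject to $b(x)\le B$ and $|x|\le W$.

Its optimum is $\mathrm{OPT}$. With one coupon and a slack budget, P is the classical problem of choosing $W$ users to target.

**A Toy Example.** Take a shared threshold and one coupon. Users $u$ and $w$ always accept it and cannot be influenced. User $t$ accepts with probability $1/2$ and has $g_t(S)=|S\cap\{u,w\}|/2$. Offers to $\{t\}$, $\{t,w\}$, $\{t,u\}$ and $\{t,u,w\}$ give spreads $1/2$, $3/2$, $3/2$ and $3$. The gain from $w$ rises from $1$ to $3/2$, so $F$ is not submodular.

## 4 Coupon Allocation with Self-Selected Seeds

**Overview.** We trace each adoption back to a coupon by a random walk, and credit the user who took that coupon. Expected credits can only decrease as other users receive better offers, although marginal gains may increase. We run gradient ascent with credits in place of the gradient, and then round.

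### 4.1 Splitting the Spread

For the analysis we also allow $x_v=\infty$, which makes $v$ a seed for certain.

**Theorem 1.** *There are functions $\varphi_v\ge0$ on $(C\cup\{0,\infty\})^V$ such that:*

1. *$F(x)=\sum_v\varphi_v(x)$, and $\varphi_v(x)=0$ when $x_v=0$.*
2. *$\varphi_v(x)$ is non-increasing in $x_u$ for every $u\ne v$.*
3. *For $x_v\in C$, an unbiased estimate of $\varphi_v(x)$ with values in $[0,np_{v,x_v}]$ can be sampled in polynomial time.*

*Proof.* Let $\mathrm{cl}_D(A)$ be the cascade from $A\setminus D$ in the network with the users in $D$ deleted. It grows with $A$ and shrinks as $D$ grows. It does not depend on the thresholds of users in $A\cup D$, and adding its own members to $A$ leaves it unchanged. For $u\notin D$,
$$u\in\mathrm{cl}_D(A)\iff u\in A\ \text{ or }\ \sigma_u\le g_u\big(\mathrm{cl}_{D\cup\{u\}}(A)\big).\tag{1}$$
The right side implies the left by monotonicity. If the right side fails, then $\mathrm{cl}_{D\cup\{u\}}(A)$ is already closed in the network on $V\setminus D$, contains the seeds, and omits $u$.

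Fix an order on $V$, and let $S_{<w}$ be the members of $S$ that precede $w$. Define
$$d_{u,w}(S)=g_u(S_{<w}\cup\{w\})-g_u(S_{<w}),\qquad \gamma_u(c,S)=\Pr[\rho_u\le c,\ \sigma_u>g_u(S)].$$
Both are nonnegative and non-increasing in $S$, and $\sum_{w\in S}d_{u,w}(S)=g_u(S)$.

*The walk.* Draw the types and put $A=A(x)$. Choose $u_1\in V$ uniformly. If $u_1\notin\mathrm{cl}(A)$, credit nobody. Otherwise, after visiting $u_1,\dots,u_i$, compute $T_i=\mathrm{cl}_{\{u_1,\dots,u_i\}}(A)$ and proceed as follows.

- If $\sigma_{u_i}>g_{u_i}(T_i)$, stop and credit $u_i$.
- Otherwise choose $u_{i+1}=w\in T_i$ with probability $d_{u_i,w}(T_i)/g_{u_i}(T_i)$.

The walk never repeats a user, so it stops. With $T_0=\mathrm{cl}(A)$ we always have $u_i\in T_{i-1}$, so (1) shows that the credited user belongs to $A$.

Define $\varphi_v(x)=n\Pr[v\text{ is credited}]$. Part 1 follows. For part 3, run the walk with the type of $v$ conditioned on $\rho_v\le x_v$. Return $np_{v,x_v}$ if $v$ is credited, and $0$ otherwise.

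*The path formula.* Fix a sequence $P=(u_1,\dots,u_k)$ of distinct users, and let
$$S_i^P=\mathrm{cl}_{\{u_1,\dots,u_i\}}(A\cup P).$$
These sets depend only on the types and offers of users outside $P$, and they grow with those offers.

Let $E$ be the event that $u_i\in T_{i-1}$ for all $i\le k$, that $\sigma_{u_i}\le g_{u_i}(T_i)$ for all $i<k$, and that $\sigma_{u_k}>g_{u_k}(T_k)$. Given the types, the walk follows $P$ and then stops with probability zero outside $E$. On $E$ this probability is
$$\frac1n\prod_{i<k}\frac{d_{u_i,u_{i+1}}(T_i)}{g_{u_i}(T_i)}.\tag{2}$$

We claim that $E$ equals the event
$$E':\qquad \sigma_{u_i}\le g_{u_i}(S_i^P)\ \text{ for all } i<k,\qquad \rho_{u_k}\le x_{u_k},\qquad \sigma_{u_k}>g_{u_k}(S_k^P).$$
Since $T_{j-1}\subseteq T_i$ for $j>i$,
$$u_j\in T_{j-1}\text{ for all }j>i\quad\Longrightarrow\quad T_i=S_i^P.\tag{3}$$
On $E$, this gives $T_i=S_i^P$ for all $i$, and (1) gives $u_k\in A$. So $E'$ holds.

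Conversely, on $E'$ we have $u_k\in A$, hence $u_k\in T_{k-1}$. Suppose that $i<k$ and $u_j\in T_{j-1}$ for all $j>i$. Then $T_i=S_i^P$ by (3), and $u_i\in T_{i-1}$ by (1). Downward induction gives $E$, proving the claim.

Now condition on the types outside $P$, which fixes every $S_i^P$. The event $E'$ constrains each user of $P$ separately, so its conditional probability is
$$\gamma_{u_k}(x_{u_k},S_k^P)\prod_{i<k}g_{u_i}(S_i^P).$$
The product cancels the denominators in (2). If some $g_{u_i}(S_i^P)$ is zero, so is $d_{u_i,u_{i+1}}(S_i^P)$, because $u_{i+1}\in S_i^P$. Therefore
$$\varphi_v(x)=\sum_{P=(u_1,\dots,u_k),\ u_k=v}\mathbb E\Big[\gamma_v(x_v,S_k^P)\prod_{i<k}d_{u_i,u_{i+1}}(S_i^P)\Big].$$
Raising $x_u$ for $u\ne v$ can only enlarge the sets $S_i^P$. Every factor is nonnegative and non-increasing in its set, which proves part 2. ∎

Write $x\vee o$ for the coordinatewise maximum, and $(c,x_{-v})$ for $x$ with its $v$th entry replaced by $c$.

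**Corollary 2.** *For all $x$ and $o$:*

*(a) $F(x\vee o)\le F(x)+F(o)$.*

*(b) If $x'$ keeps the offers of $x$ on a set $S$ and withdraws the rest, then $F(x')\ge\sum_{v\in S}\varphi_v(x)$.*

*(c) $F(o)\le F(x)+\sum_v\varphi_v(o_v,x_{-v})$.*

*Proof.* If $x_v\ge o_v$, then $\varphi_v(x\vee o)\le\varphi_v(x)$. Otherwise $\varphi_v(x\vee o)$ is at most both $\varphi_v(o)$ and $\varphi_v(o_v,x_{-v})$. Summing over $v$ gives (a). It also gives (c), since $F(o)\le F(x\vee o)$. For (b), note that $\varphi_v(x')\ge\varphi_v(x)$ for $v\in S$. ∎

### 4.2 A Fractional Solution

Let $Y=\{y\in\mathbb R_{\ge0}^{V\times C}:\sum_cy_{v,c}\le1\text{ for all }v\}$. We write $x\sim y$ when each $x_v$ independently equals $c$ with probability $y_{v,c}$ and is $0$ otherwise. Put $F(y)=\mathbb E_{x\sim y}F(x)$, and let $\mathbf 1_o\in Y$ be the indicator vector of an allocation $o$.

Let $p^*=\max_{v,c}p_{v,c}$, which we may assume is positive. Any single offer is feasible, so $\mathrm{OPT}\ge p^*$.

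**Lemma 3.** *Given a nonempty polytope $Q\subseteq Y$ by explicit inequalities, one can sample $y\in Q$ in time polynomial in the input and $1/\varepsilon$ such that*
$$2\,\mathbb E F(y)\ge F(o)-\varepsilon p^*\qquad\text{whenever }\mathbf 1_o\in Q.$$

*Proof.* Define $h_{v,c}(y)=\mathbb E_{x\sim y}\,\varphi_v(c,x_{-v})$. Since the coordinates of $x$ are independent, $\langle h(y),y\rangle=F(y)$. Averaging Corollary 2(c) gives
$$F(o)\le F(y)+\langle h(y),\mathbf 1_o\rangle=2F(y)+\langle h(y),\mathbf 1_o-y\rangle.\tag{4}$$

Run online gradient ascent on $Q$, taking $\hat h_t$ to be a fresh unbiased estimate of $h(y_t)$ from Theorem 1. We may use $D=\sqrt{2n}$ and $G=np^*\sqrt{n|C|}$. After $r=\lceil2n^4|C|/\varepsilon^2\rceil$ rounds,
$$\frac1r\sum_t\mathbb E\langle h(y_t),\mathbf 1_o-y_t\rangle\le\frac{DG}{\sqrt r}\le\varepsilon p^*.$$
Return $y_t$ for a uniformly random $t$, and apply (4). ∎

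### 4.3 Putting the Pieces Together

**Theorem 4.** *For every fixed $\varepsilon>0$, a randomized polynomial-time algorithm returns a feasible allocation for P with expected spread at least $(1/2-\varepsilon)\mathrm{OPT}$.*

*Proof.* Assume that $1/\varepsilon$ is an integer of at least $20$. Put $N=\varepsilon^{-4}$ and let $o$ be optimal. We list as candidates all feasible allocations with at most $N$ offers. This covers the case $|o|\le N$, so suppose $|o|>N$.

*Creating slack.* Consider the $N$ most expensive offers of $o$, and let $\theta$ be the least cost among them. Withdraw the $\varepsilon N$ of them with the smallest shares $\varphi_v(o)$. By Corollary 2(b), the resulting allocation $o'$ has $F(o')\ge(1-\varepsilon)\mathrm{OPT}$.

Let $H$ be the users who receive the other $(1-\varepsilon)N$ expensive offers. The resources left outside $H$ satisfy
$$B':=B-\sum_{v\in H}b_{v,o_v}\ge\theta/\varepsilon^3,\qquad W':=W-|H|\ge1/\varepsilon^3.$$
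We try all of the polynomially many choices of $H$, its offers and $\theta$, and analyze the correct one.

*Optimizing.* Let $Q$ consist of the $y\in Y$ that agree with $\mathbf 1_o$ on $H$ and satisfy
$$y_{v,c}=0\ \text{ if }v\notin H\text{ and }b_{v,c}>\theta,\qquad\sum_{v\notin H,\,c}b_{v,c}\,y_{v,c}\le B',\qquad\sum_{v\notin H,\,c}y_{v,c}\le W'.$$
Then $\mathbf 1_{o'}\in Q$, so Lemma 3 gives $y$ with $\mathbb EF(y)\ge(1/2-\varepsilon)\mathrm{OPT}$.

*Rounding.* Multiply the coordinates of $y$ outside $H$ by $1-\varepsilon$ to obtain $\tilde y$. Corollary 2(b) gives $F(\tilde y)\ge(1-\varepsilon)F(y)$. Draw $x\sim\tilde y$, and add it to the candidates if it is feasible.

Fix $v$ and condition on $x_v$. The total cost of the users outside $H\cup\{v\}$ has mean at most $(1-\varepsilon)B'$ and variance at most $\theta B'$. If $\theta=0$, the budget cannot be violated. Otherwise a violation requires this cost to exceed its mean by $\varepsilon B'-\theta\ge\varepsilon B'/2$. By Chebyshev's inequality, this has probability at most $4\theta/(\varepsilon^2B')\le4\varepsilon$.

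The same argument applies to $|x|$, with $1$ and $W'$ in place of $\theta$ and $B'$. Hence $x$ is feasible with conditional probability at least $1-8\varepsilon$.

Both $\varphi_v(x)$ and the indicator of feasibility are non-increasing in $x_{-v}$. Apply Harris's inequality, average over $x_v$, and sum over $v$:
$$\mathbb E\big[F(x)\,\mathbf 1\{x\text{ feasible}\}\big]\ge(1-8\varepsilon)F(\tilde y).$$
So the best candidate has expected spread at least $(1/2-6\varepsilon)\mathrm{OPT}$.

By Theorem 1 and Hoeffding's inequality, polynomially many samples estimate the spreads of all candidates within $\varepsilon p^*$, with probability $1-\varepsilon$. Returning the candidate with the best estimate loses at most $3\varepsilon\,\mathrm{OPT}$. Rescaling $\varepsilon$ completes the proof. ∎

## 5 Hardness of Approximation

With a shared threshold, a coupon is wasted on a user whose peer pressure already exceeds its attractiveness. A campaign therefore benefits from concentrating peer pressure on a few users and reaching the rest by coupons. We show that it is hard to decide whether such concentration is possible.

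**Theorem 5.** *For every $\varepsilon>0$, given an instance and a number $Z$, it is NP-hard to distinguish the case in which $\mathrm{OPT}$ and $\mathrm{OPT}_{\rm ad}$ are both at least $Z$ from the case in which both are at most $(1/2+\varepsilon)Z$. This holds with one coupon value, $K=1$, a shared threshold, and independent cascade functions on an acyclic network. It also holds if either one of the limits $B$ and $W$ is dropped.*

*Proof.* We reduce from Label Cover. An instance is a biregular bipartite graph on $L\cup R$, with a map $\kappa_e:\Sigma_L\to\Sigma_R$ on each edge. A labeling satisfies $e=(u,w)$ if $\kappa_e$ sends the label of $u$ to the label of $w$. For every $s>0$ there are constant-size alphabets for which it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than an $s$ fraction of the edges [2, 6, 14].

*Construction.* Fix a large integer $q$, and put $\delta=1/q$, $m=q^4$ and $s=\delta^{12}/128$. A *block* is a tuple $\tau\in L^m$. A *link* of $w\in R$ is a triple $(e,i,\tau)$ with $e=(u,w)$ an edge and $\tau_i=u$. Every $w$ has the same number $\Lambda$ of links. A uniform link of a uniform $w$ has a uniform block.

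There is one coupon, of value $1$, and there are four kinds of users.

- A *label user* $(\tau,a)$ for each block $\tau$ and each $a\in\Sigma_L^m$. She always accepts and has no incoming edges.
- A *test user* $t=(w,\chi)$ for each $w\in R$ and each $\chi:\Sigma_R\to\{1,\dots,q\}$. She accepts with probability $\delta^2$.
- A *gate* for each test $t=(w,\chi)$ and each link $(e,i,\tau)$ of $w$. It has an edge of probability $1$ from every $(\tau,a)$ with $\chi(\kappa_e(a_i))=1$, and an edge of probability $\delta/\Lambda$ to $t$.
- $M$ *followers* for each test, each with an edge of probability $1$ from that test.

Gates and followers never accept. Let $n_0$ be the number of tests. Taking polynomially many disjoint copies of the Label Cover instance, we may assume $n_0\le\delta|L|^m$. Set $B=W=|L|^m+n_0$. Choose $M$ so that the users who are not followers number at most $\delta^3Mn_0$. The construction has polynomial size.

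*Satisfiable case.* Fix a satisfying labeling. Offer the coupon to every test, and in each block to the label user who agrees with the labeling. These are $B$ offers, so all constraints hold on every realization.

For a $\delta$ fraction of the tests $(w,\chi)$, the label of $w$ has color $1$ under $\chi$. All gates of such a test adopt, so it adopts with probability at least $1-e^{-\delta}\ge\delta-\delta^2/2$. Every other test adopts with probability at least $\delta^2$. The spread is therefore at least
$$Z:=2\delta^2(1-\delta)Mn_0.$$

*Unsatisfiable case.* Either limit allows at most $(1+\delta)|L|^m$ label users to be seeded. For a set of seeded label users, let $\ell_t$ be the fraction of the gates of test $t$ that adopt.

**Lemma 6.** *If no labeling satisfies more than an $s$ fraction of the edges, then every set of at most $(1+\delta)|L|^m$ label users gives $\mathbb E_t(\ell_t-\delta)^+\le3\delta^2$, where $t$ is a uniform test.*

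*Proof.* Let $\mathcal L_\tau$ be the set of $a$ for which $(\tau,a)$ is seeded, so $\mathbb E_\tau|\mathcal L_\tau|\le1+\delta$. For a link $(e,i,\tau)$, let $\Pi=\{\kappa_e(a_i):a\in\mathcal L_\tau\}$. Its gate adopts exactly when $\chi$ gives color $1$ to some member of $\Pi$. Let $\mu_w=\mathbb E_\chi\,\ell_{(w,\chi)}$.

We first bound the means. Put $\xi(\tau)=\min\{1,\delta|\mathcal L_\tau|\}$, whose average $\bar\xi$ is at most $\delta+\delta^2$. Let $\xi_i(u)=\mathbb E[\xi\mid\tau_i=u]-\bar\xi$. A union bound for each gate gives
$$\mu_w\le\bar\xi+\mathbb E_{e=(u,w)}\,\mathbb E_i\,\xi_i(u).$$
The functions $\xi_i(\tau_i)$ are the projections of $\xi-\bar\xi$ onto mutually orthogonal subspaces. Thus $\sum_i\mathbb E_u\xi_i(u)^2\le\operatorname{Var}\xi\le1$. By Jensen's inequality and biregularity, the last term in the display has mean square at most $1/m=\delta^4$ over $w$. Hence
$$\mathbb E_w(\mu_w-\delta)^+\le2\delta^2.\tag{5}$$

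Next we bound the fluctuations. Over the choice of $\chi$, two gates with disjoint sets $\Pi,\Pi'$ are independent. So $\mathbb E_w\operatorname{Var}_\chi\ell_{(w,\chi)}\le\alpha$, where $\alpha$ is the probability that two independent uniform links of a uniform $w$ have $\Pi\cap\Pi'\ne\emptyset$.

Consider the following random labeling.

- Each $u\in L$ picks a uniform $i$, a uniform block with $\tau_i=u$ and a uniform $a\in\mathcal L_\tau$, and takes the label $a_i$.
- Each $w\in R$ picks a uniform link $(e',i',\tau')$ and a uniform $a'\in\mathcal L_{\tau'}$, and takes the label $\kappa_{e'}(a'_{i'})$.

An empty list gives an arbitrary label. On a uniform edge $(u,w)$, these choices form two independent uniform links of $w$. By Markov's inequality, both lists have size at most $8/\delta^4$, except with probability $\delta^4/2$. If they do and $\Pi\cap\Pi'\ne\emptyset$, the edge is satisfied with probability at least $\delta^8/64$.

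Therefore $(\alpha-\delta^4/2)\,\delta^8/64\le s$, that is, $\alpha\le\delta^4$. It follows that $\mathbb E_t|\ell_t-\mu_w|\le\delta^2$. Adding (5) proves the lemma. ∎

Now take any policy or allocation. Reveal in advance which tests would accept, and make them seeds for free. This can only help. All other answers are deterministic, so conditioning on this information and on the policy's random bits fixes the seeded label users.

A refusing test has a threshold uniform on $(\delta^2,1]$, and its activation function is at most $\delta\ell_t$. It therefore adopts with probability at most $\delta(\ell_t-\delta)^+/(1-\delta^2)$. By Lemma 6, the expected fraction of adopting tests is at most $\delta^2+4\delta^3$.

The spread is thus at most $\delta^2(1+5\delta)Mn_0$. For large $q$, this is at most $(1/2+\varepsilon)Z$. ∎

Spreads on these instances can be estimated by simulation. So no randomized polynomial-time algorithm improves the constant $1/2$ in Theorem 4 unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

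## 6 Extension: Enforcing a Hard Budget

**Theorem 7.** *Any feasible allocation $x$ can be converted in polynomial time into a policy that obeys all constraints on every realization and has utility at least $F(x)/16$. If $\varepsilon\le1/2$ and every coupon is at most $\varepsilon^2B/(24\ln(n/\varepsilon))$, utility $(1-2\varepsilon)F(x)$ is achievable.*

*Proof.* Write $b_v=b_{v,x_v}$, $I_v=I(\{v\})$ and $J=\sum_vb_vI_v/B$. We use two policies. Each keeps a random subset of the ladders of $x$ and runs them in any order. In each analysis, $A$ is the set of users who would accept if all kept ladders were run in full, and $S=\mathrm{cl}(A)$.

**ALG I.** Keep each ladder independently with probability $\beta$, and skip any coupon that exceeds the remaining budget.

Let $Z$ be the payment of the full run. When $Z\le B$, the policy's seed set is $A$. The set $\mathrm{cl}(A\cup\{v\})$ is independent of the payment to $v$, and equals $S$ whenever that payment is positive. By Corollary 2(a),
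$$\mathbb E[|S|Z]=\sum_v\beta b_v\,\mathbb E|\mathrm{cl}(A\cup\{v\})|\le\beta B\,(\mathbb E|S|+J).$$
Corollary 2(b) gives $\mathbb E|S|\ge\beta F(x)$. For $\beta=1/4$, the utility is therefore at least
$$\mathbb E\big[|S|(1-Z/B)\big]\ge\tfrac3{16}F(x)-\tfrac14J.$$

**ALG II.** Keep the ladder of $v$ independently with probability $b_v/(4Bp_{v,x_v})$, read as $0$ if $p_{v,x_v}=0$. Stop at the first acceptance.

Here $z_v:=\Pr[v\in A]=b_v/(4B)$, so $\sum_vz_v\le1/4$. Put $a_v=\mathbb E|\mathrm{cl}(A\cup\{v\})|\ge I_v$. Corollary 2(a) gives $\mathbb E|\mathrm{cl}(A\cup\{u,v\})|\le a_u+a_v$. The policy's seed set is $A$ when $|A|=1$, and $\mathbf 1\{|A|=1\}\ge|A|-|A|(|A|-1)$. So the utility is at least
$$\sum_vz_va_v-\sum_{u\ne v}z_uz_v(a_u+a_v)\ \ge\ \tfrac12\sum_vz_va_v\ \ge\ \tfrac18J.$$

Running ALG I with probability $1/3$ and ALG II otherwise cancels $J$ and gives $F(x)/16$.

For small coupons, use ALG I with $\beta=1-\varepsilon$. If $Z>B$, then some $v$ accepts while the other users are paid more than $(1-\varepsilon/2)B$. For each $v$, the latter event is independent of her acceptance, and a Chernoff bound gives it probability at most $\varepsilon/n$. The loss is thus at most $n\Pr[Z>B]\le\varepsilon\,\mathbb E|A|\le\varepsilon\,\mathbb E|S|$, and the utility is at least $(1-\varepsilon)^2F(x)$. ∎

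## 7 Extension: Fully Adaptive Policies

In the independent model, the answers tell a policy only who the seeds are. With self-selection they also carry information about the cascade, and the benefit of adaptivity is unbounded.

**Theorem 8.** *There are shared-threshold instances with linear activation functions, two coupon values and $K=1$ on which $\mathrm{OPT}_{\rm ad}/\mathrm{OPT}=\Omega(\log n/(\log\log n)^2)$.*

*Proof.* Fix $m\ge2$. Take a complete tree of depth $h=\lceil m\ln m\rceil$ in which every internal user has $\Delta=(hm)^2$ children. Let $N$ be its size. For an internal user, $g_v(S)$ is the fraction of her children in $S$. Leaves cannot be influenced. Add $mN$ followers, who never accept and adopt exactly when the root does.

The coupons are $1/N$ and $1$. An internal user accepts either one exactly when $\sigma_v\le1/m$. A leaf always accepts $1$ and never accepts $1/N$. Let $W=n$ and $B=1+2\Delta^h/m$.

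An adaptive policy first offers $1/N$ to all internal users. The expected fraction of leaves with no accepting ancestor is $(1-1/m)^h\le1/m$. With probability at least $1/2$, the policy can afford to seed all of these leaves. Every path from the root to a leaf then contains a seed. A user whose children all adopt also adopts, so the root adopts. Hence $\mathrm{OPT}_{\rm ad}\ge mN/2$.

Now fix a feasible allocation, and let $a_v$ be the adoption probability of $v$. The children of $v$ adopt independently of each other and of $\sigma_v$. Their adopting fraction has standard deviation at most $1/(2\sqrt\Delta)$, so
$$(a_v-1/m)^+\le\frac1\Delta\sum_{w\text{ child of }v}(a_w-1/m)^++\frac1{2hm}.$$
At most a $3/m$ fraction of the leaves are seeds. The root therefore adopts with probability at most $5/m$, and $\mathrm{OPT}\le6N$. The ratio is at least $m/12$, while $\log n=\Theta(m\log^2m)$. ∎

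On this network, offering only the small coupon to all internal users makes the root adopt with probability at most $2/m$. The independent model predicts at least $1-1/m$.

For the upper bound we assume
$$1-g_v(S\cup T)\ge(1-g_v(S))(1-g_v(T))\qquad\text{for all }v,S,T.\tag{6}$$
This holds in the independent and decreasing cascade models [10]. It generally fails for linear functions.

**Theorem 9.** *In the shared-threshold model under (6),*
$$\mathrm{OPT}_{\rm ad}\le15\lceil\log_2(6n^3)\rceil\,\mathrm{OPT}+1/n.$$
*Hence Theorems 4 and 7 give a polynomial-time policy $\pi$ with $\mathrm{OPT}_{\rm ad}\le O(\log n)f(\pi)+1/n$.*

*Proof.* Fix a feasible policy $\pi$, with seed set $A$. We may assume that it stops after any answer of probability zero.

*Step 1: a fractional allocation.* Let $X_v$ be the largest coupon that $\pi$ would offer $v$ if she refused everything, or $0$ if there is none. Then $X_v$ is independent of her type, and $v\in A$ exactly when $\sigma_v\le p_{v,X_v}$.

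Given the other types and the policy's random bits, the successive record offers to $v$ form a ladder. So her conditional expected payment is at least $b_{v,X_v}$. Put $y_{v,c}=\Pr[X_v=c]$. Then $x\sim y$ has $\mathbb E\,b(x)\le B$ and $\mathbb E|x|\le W$.

Split $x$ into single offers, and merge two parts whenever their union is feasible. Give a part $x'$ the size $b(x')/B+|x'|/W$. When no merge is possible, at most one part has size $1/2$ or less. The expected total size is at most $2$, so the expected number of parts is at most $5$. Corollary 2(a) gives $F(y)\le5\,\mathrm{OPT}$.

*Step 2: repeated cascades.* Define
$$e_v(s)=\mathbb E(p_{v,X_v}-s)^+,\qquad G_v(S)=g_v(S)+e_v(g_v(S)).$$
Under $x\sim y$, the quantity $G_v(S)$ is the probability that $v$ accepts her offer or is activated by $S$.

By deferred decisions, this cascade can be generated as follows. Start with $S=\emptyset$ and levels $a_v=0$. While some $v\notin S$ has $G_v(S)>a_v$, toss a coin with success probability $(G_v(S)-a_v)/(1-a_v)$. On success, add $v$ to $S$. On failure, set $a_v=G_v(S)$. In particular, the law of the final set depends only on the functions $G_v$.

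Run this process $k=\lceil\log_2(6n^3)\rceil$ times in succession, obtaining $S_1,\dots,S_k$. Until the first success of $v$, drive her coins by her true threshold. Specifically, let $1-\lambda_v$ be the product of the failure probabilities of her earlier coins. Her next coin, of bias $\alpha$, succeeds exactly when $1-\sigma_v\ge(1-\lambda_v)(1-\alpha)$. After her first success, use fresh coins.

Every coin has the correct conditional bias, so the runs are independent. Their union $U$ has $\mathbb E|U|\le kF(y)$. For $v\notin U$, the final value of $\lambda_v$ satisfies
$$\sigma_v>\lambda_v,\qquad 1-\lambda_v=\prod_i(1-G_v(S_i))\le1-g_v(U),$$
where the last step uses (6).

Let $m_v$ be a median of $g_v(S_1)$, and put $\bar e_v=e_v(m_v)$. Call the runs *good* if every $v$ has indices $i,j$ with $g_v(S_i)\ge m_v\ge g_v(S_j)$. This fails with probability at most $\eta=2n2^{-k}$. For such a $j$ we have $1-G_v(S_j)\le(1-\bar e_v)(1-g_v(S_j))$. So on good runs, every $v\notin U$ satisfies
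$$\lambda_v\ge m_v,\qquad 1-\lambda_v\le(1-\bar e_v)(1-g_v(U)).\tag{7}$$

*Step 3: seeds above the median.* Let $\bar A$ contain each $v$ with probability $\bar e_v$, independently of everything else. By deferred decisions, $\mathrm{cl}(\bar A)$ has the law of the smallest set $S$ with
$$1-\sigma_v<(1-\bar e_v)(1-g_v(S))\qquad\text{for all }v\notin S.$$
On good runs, $U$ has this property by (7). Hence $\mathbb E I(\bar A)\le kF(y)+n\eta$.

The set $A^+=\{v\in A:\sigma_v>m_v\}$ also contains each $v$ with probability $\bar e_v$. Apply Corollary 2(c) to the $\{0,\infty\}$-valued allocations with supports $A^+$ and $\bar A$, and take expectations. Since the marginals agree, this gives $\mathbb EI(A^+)\le2\,\mathbb EI(\bar A)$.

*Step 4: the policy's cascade.* Condition on all coin outcomes, the policy's random bits and the answers it receives. This fixes $U$ and $A$, and constrains each threshold separately. For $v\notin U\cup A$, the thresholds are independent and uniform on intervals $(\lambda_v',1]$ with $\lambda_v'\ge\lambda_v$.

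For these users put $\sigma_v'=(\sigma_v-\lambda_v')/(1-\lambda_v')$. Give all other users fresh uniform values $\sigma'_v$. Let $T$ be the cascade from $A\setminus U$ under $\sigma'$, so its conditional expected size is $I(A\setminus U)$. For $v\notin U\cup T$,
$$1-\sigma_v=(1-\lambda_v')(1-\sigma_v')<(1-g_v(U))(1-g_v(T))\le1-g_v(U\cup T).$$
Thus $U\cup T$ is closed and contains $\mathrm{cl}(A)$.

On good runs, (7) gives $A\setminus U\subseteq A^+$. Therefore
$$f(\pi)\le\mathbb E|U|+\mathbb EI(A^+)+n\eta\le3kF(y)+3n\eta\le15k\,\mathrm{OPT}+1/n.\qquad∎$$

## 8 Conclusion

When willingness to take a coupon is tied to susceptibility to influence, the spread loses submodularity but keeps cross-monotone shares. For offers fixed in advance under an expected budget, this structure gives the ratio $1/2-\varepsilon$, and doing better than $1/2$ is NP-hard. It remains open whether a polynomial-time policy achieves a constant fraction of the fully adaptive optimum. By Theorem 8, such a policy would have to outperform every feasible allocation by an unbounded factor on some networks.

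## References

1. S. Agrawal, Y. Ding, A. Saberi, Y. Ye. Price of correlations in stochastic optimization. *Operations Research*, 2012.
2. S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *JACM*, 1998.
3. A. Blum, M. Hajiaghayi, K. Ligett, A. Roth. Regret minimization and the price of total anarchy. *STOC*, 2008.
4. E. Demaine, M. Hajiaghayi, H. Mahini, D. Malec, S. Raghavan, A. Sawant, M. Zadimoghaddam. How to influence people with partial incentives. *WWW*, 2014.
5. A. Désir, V. Goyal, D. Segev, C. Ye. Constrained assortment optimization under the Markov chain-based choice model. *Management Science*, 2020.
6. U. Feige. A threshold of ln n for approximating set cover. *JACM*, 1998.
7. A. Goyal, W. Lu, L. Lakshmanan. SIMPATH: An efficient algorithm for influence maximization under the linear threshold model. *ICDM*, 2011.
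8. T. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 1960.
9. H. Hassani, M. Soltanolkotabi, A. Karbasi. Gradient methods for submodular maximization. *NeurIPS*, 2017.
10. D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. *Theory of Computing*, 2015; first version in *KDD*, 2003.
11. A. Kulik, H. Shachnai, T. Tamir. Approximations for monotone and nonmonotone submodular maximization with knapsack constraints. *Mathematics of Operations Research*, 2013.
12. Q. Li, W. Chen, X. Sun, J. Zhang. Influence maximization with ε-almost submodular threshold functions. *NeurIPS*, 2017.
13. E. Mossel, S. Roch. Submodularity of influence in social networks: From local to global. *SIAM J. Computing*, 2010.
14. R. Raz. A parallel repetition theorem. *SIAM J. Computing*, 1998.
15. G. Schoenebeck, B. Tao. Beyond worst-case (in)approximability of nonsubmodular influence maximization. arXiv:1710.02827.
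16. Y. Sprumont. Population monotonic allocation schemes for cooperative games with transferable utility. *Games and Economic Behavior*, 1990.
17. S. Tang. Stochastic coupon probing in social networks. arXiv:1807.02688.
18. S. Tang, J. Yuan. Going viral: Optimizing discount allocation in social networks for influence maximization. arXiv:1606.07916.
19. R. Udwani. Submodular order functions and assortment optimization. arXiv:2107.02743.
20. A. Vetta. Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions. *FOCS*, 2002.
21. Y. Yang, X. Mao, J. Pei, X. He. Continuous influence maximization: What discounts should we offer to social network users? *SIGMOD*, 2016.
22. M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
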